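# The Communication Complexity of Federated Majorize-Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many bits $n$ agents must exchange to run Majorize-Minimization (MM) when their surrogates lie in a linear family of large dimension $q$. We assume nonnegative losses, but no smoothness, convexity, or similarity between agents. Reducing the MM gap to a fraction $\epsilon$ of the initial loss takes $\tilde O(q\epsilon^{-1}\min\{n,\epsilon^{-2}\})$ bits in total. For $q\ge\epsilon^{-2}$, no interactive protocol does better. With many agents, the bound is attained by a new algorithm, `ClockMM`, in which agents speak at a rate proportional to their surrogate loss and compress a whole surrogate into $\operatorname{polylog}q$ bits on average. With few agents, plain surrogate aggregation is optimal, whereas every method that exchanges only parameters can need $\tilde\Omega(q)$ rounds.

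## 1 Introduction

Suppose that $n$ agents wish to solve
$$\min_{\theta\in\Theta}\ W(\theta):=\sum_{i=1}^n\mu_iW_i(\theta),\qquad W_i:=f_i+g,\tag{1}$$
where $\mu$ is a probability vector, $g$ is a common penalty, and the loss $f_i$ is known only to agent $i$. An MM method replaces $W$ by an upper bound that touches it at the current iterate, and then minimizes this bound (see Mairal, 2013).

Dieuleveut, Fort, Hegazy and Wai (2025) observed that, for proximal gradient, Expectation-Maximization (EM) and dictionary learning, the upper bounds lie in a function space of finite dimension $q$. They argued that agents should aggregate in this space, and built `FedMM` on that principle. Their convergence theorem requires Lipschitz mean fields and a uniformly nondegenerate geometry, which they note fails for dictionary learning. They also identify the interaction of compression with constraints as an obstacle, and ask about the role of the parameterization.

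Behind these issues is a more basic question: how much communication does federated MM require when its linear structure is all that one has? We show that in high dimension the answer is
$$\frac q\epsilon\,\min\Big\{n,\frac1{\epsilon^2}\Big\}\quad\text{bits, up to logarithmic factors.}\tag{2}$$
Sending every surrogate at every step costs about $nq/\epsilon$ bits. Thus (2) proves that surrogate aggregation is optimal when $n\le\epsilon^{-2}$. Beyond that threshold the total cost stops growing polynomially with $n$, for the following reason:

> *In any linear family, a nonnegative surrogate can be replaced by an unbiased message of polylogarithmic expected length, at a logarithmic price in variance.*

**Outline.** Section 2 describes the problems, and Section 3 the communication model and the algorithm. Section 4 discusses related work. Section 5 states the results, which are proved in the appendices.

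**Notations.** We write $[n]=\{1,\dots,n\}$ and $\ell=\log(q+2)$. The letters $c,C$ denote positive universal constants, which may change between lines. A convex body $A$ has support function $h_A$ and polar $A^\circ$, and $N(A,B)$ is the least number of translates of $B$ that cover $A$. The notation $\tilde O,\tilde\Omega$ hides powers of $\log(nq\kappa/\epsilon)$, with $\kappa$ defined below.

## 2 Linearly Parameterized Surrogates and the MM Gap

The set $\Theta$, the weights $\mu$, a point $\theta_0\in\Theta$ and a bounded map $\Phi:\Theta\to\mathbb R^q$ are public.

**A1.** For each $\tau\in\Theta$, agent $i$ knows an affine function $u_{i,\tau}$ on $\mathbb R^q$ such that $U_i(\theta;\tau):=u_{i,\tau}(\Phi(\theta))\ge W_i(\theta)$ on $\Theta$, with equality at $\theta=\tau$.

**A2.** Every $W_i$ is nonnegative, and $W(\theta_0)\le1$.

**A3.** The global surrogate $U:=\sum_i\mu_iU_i$ is bounded by a known $\kappa\ge2$.

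Condition MM-1 of Dieuleveut et al. (2025) gives A1 with $\Phi=(\phi,\psi+g)$. The bound $W(\theta_0)\le1$ fixes the unit of accuracy. The range $\kappa$ enters our main result only through its logarithm.

We measure stationarity by the *MM gap*
$$\Gamma(\theta):=W(\theta)-\inf_{\theta'\in\Theta}U(\theta';\theta)\ge0 .$$
This is the decrease guaranteed by one exact centralized step. It vanishes exactly at the fixed points of MM and does not depend on the parameterization.

**Example 1 (Quadratic surrogate).** For proximal gradient with step $\rho$ and convex $g$, strong convexity gives $\Gamma(\theta)\ge|\theta-\operatorname{prox}_{\rho g}(\theta-\rho\nabla f(\theta))|^2/(2\rho)$, where $f=\sum_i\mu_if_i$.

**Example 2 (Jensen surrogate).** For unconstrained EM in an exponential family, $\Gamma$ is a Kullback–Leibler divergence between consecutive complete-data models (Kunstner et al., 2021). For a mixture of $k$ Gaussians in $\mathbb R^p$ with all parameters unknown, $q=O(kp^2)$. Restrict the weights to be at least $1/R$, the means to have norm at most $R$, and the covariance eigenvalues to $[1/R,R]$. Adding $\frac p2\log R$ makes the loss nonnegative, and the surrogates are bounded by a polynomial in $p$, $R$ and the second moment of the data. Our bounds therefore depend on $R$ only polylogarithmically.

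**Example 3 (Variational surrogate).** Dictionary learning with $k$ atoms in the unit ball of $\mathbb R^p$ and bounded data satisfies A1–A3 after rescaling, with $q=O(k^2+kp)$. So does $k$-means on a bounded domain, with $q=O(kp)$, although its mean field can be discontinuous.

## 3 Federated MM with Short Messages

### 3.1 What is counted?

A protocol runs in slots, and all parties share a random seed. In each slot, each agent decides whether to send a message. It may use its own data, private coins, the seed, and all earlier messages, which the server broadcasts. Termination and the output $\hat\theta$ depend only on the messages and the seed. Local computation is unrestricted.

The *cost* is the length of a prefix-free encoding of the transcript. The encoding lists the content and sender of each message, and the number of slots since the previous one. Inactive agents thus send nothing, but information carried by timing is paid for.

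A protocol is *$\epsilon$-accurate* if, on every problem satisfying A1–A3 with the given public data,
$$\mathbb E\,\Gamma(\hat\theta)\le\epsilon,\qquad \mathbb E\,W(\hat\theta)\le2.\tag{3}$$
Let $\mathsf C(n,q,\kappa,\epsilon)$ be the least worst-case expected cost of such a protocol, for the worst public data.

### 3.2 `ClockMM`: participation in proportion to the loss

Let $K$ be the closed convex hull of $\Phi(\Theta)$. Passing to its affine hull, we regard $K$ as a convex body in $\mathbb R^m$, with $1\le m\le q$. Every $u_{i,\tau}$ is nonnegative on $K$. For $s\in\mathbb R^m$, let $\nu_s$ be the probability density on $K$ proportional to $e^{-\langle s,y\rangle}$.

The algorithm rests on the following compression operator, constructed in Appendix B.

**Proposition 1.** *There is $v=C\ell$ with the following property. Let $\nu$ be a log-concave density with support $K$ and barycenter $x$, and set*
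$$\Lambda(b):=\log\int e^{\langle b,y-x\rangle}\nu(dy),\qquad P:=\{a:\ 1+\langle a,y-x\rangle\ge0\ \text{ for all }y\in K\}.$$
*For each $\eta\in(0,1/v]$ there is a randomized map $Q$ from $P$ to a finite set such that, for every $a\in P$,*
$$\mathbb E\,Q(a)=a,\qquad \mathbb E\,\Lambda(-\eta Q(a))\le v\eta^2,$$
*and $Q(a)$ can be transmitted with $C\ell^{13}$ bits in expectation.*

If $u$ is affine, nonnegative on $K$ and not identically zero, then $\nabla u/u(x)\in P$. We write $Q_s$ for the operator associated with $\nu_s$.

---

**Algorithm 1: `ClockMM`**

**Data:** $\theta_0$, a number of steps $t_{\max}$, a step size $\eta$, a horizon $H$.

For $t=0,\dots,t_{\max}-1$:

1. Agent $i$ sets $u_i:=u_{i,\theta_t}$. All parties set $s:=0$ and $r:=H$.
2. Let $x$ be the barycenter of $\nu_s$. Agent $i$ starts an exponential clock of rate $\mu_iu_i(x)$.
3. Let $w$ be the smaller of $r$ and the first ringing time. Record $(x,w)$ and set $r:=r-w$.
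4. If $r>0$, the agent $i$ whose clock rang sends $\hat a:=Q_s(\nabla u_i/u_i(x))$. All parties set $s:=s+\eta\hat a$ and return to line 2.
5. Select a recorded pair $(x,w)$ with probability $w/H$. Draw $\theta_{t+1}$ so that $\mathbb E[\Phi(\theta_{t+1})\mid x]=x$.

**Result:** $\hat\theta:=\theta_t$, with $t$ uniform on $\{0,\dots,t_{\max}-1\}$.

---

**Description of `ClockMM`.** The rate in line 2 cancels the normalization in line 4, so the drift of $s$ is exactly $\eta$ times the gradient of the global surrogate. An agent with a large surrogate loss speaks often, but each of its messages has a small effect. Every $s\in\mathbb R^m$ is admissible, so there is no projection. There are no control variates either.

Line 5 is possible by Carathéodory's theorem, since $x$ is interior to $K$. Appendix A.3 simulates the clocks exactly in the slotted model.

## 4 Related Works

**Federated MM and EM.** `FedEM` (Dieuleveut et al., 2021) and `FedMM` use unbiased compressors with relative Euclidean variance $\omega$. With $b$ bits per message, such compressors have $1+\omega\gtrsim q/b$ (Safaryan et al., 2022). Proposition 1 avoids this barrier by measuring the error against the value of the surrogate, in a geometry that changes along the run. When the regularity constants in those earlier analyses are moderate, their guarantees are not comparable with ours.

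**Communication-efficient optimization.** Short messages are known to suffice in particular geometries, such as $\ell_p$ balls (Suresh et al., 2017; Acharya et al., 2019). Vempala et al. (2020) and Ghadiri et al. (2024) study the bit complexity of regression and convex programming. For general linear families, the closest tool is importance sampling (Langberg and Schulman, 2010; Cohen and Peng, 2015). It approximates a sum of surrogates by $\tilde O(q/\epsilon^2)$ of them. Even if these are selected for free, sending them at each step costs $\tilde O(q^2/\epsilon^3)$ bits overall. We remove a factor $q$.

**Algorithmic ingredients.** Exponential weights on a convex body go back to Cover (1991); see also Bubeck and Eldan (2015). Sampling according to the loss appears in Arthur and Vassilvitskii (2007), and loss-biased client selection in Cho et al. (2022). Our debiasing is the randomized telescoping of Rhee and Glynn (2015).

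**Lower bounds.** Huang et al. (2022) prove lower bounds for smooth nonconvex problems under restrictions on the algorithm and the compressor. Ours holds for all protocols. It combines the hide-and-seek problem of Shamir (2014) with set intersection, inside a local search problem in the spirit of Babichenko et al. (2019). The information argument adapts Bar-Yossef et al. (2004), Jayram (2009) and Braverman et al. (2016).

**Convex geometry.** Proposition 1 needs a polylogarithmic form of the Sudakov minoration conjectured by Latała (2014) and Mendelson et al. (2019); see Bednorz et al. (2026) for the unconditional case. We derive what we need from the Gaussian comparison of Bizeul and Klartag (2025). One step of Lemma 1 is a weak form of the comparison of weak and strong moments recently proved by Zhang (2026).

## 5 Theoretical Analysis and Open Problems

**Theorem 1.** *There are universal constants $c,C,\epsilon_0,\kappa_0>0$ such that the following hold.*

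*(A) For all $n,q\ge1$, $\kappa\ge2$ and $\epsilon\in(0,1/2]$,*
$$\mathsf C(n,q,\kappa,\epsilon)\le C\,\frac q\epsilon\min\Big\{n,\frac1{\epsilon^2}\Big\}\log^{15}\frac{nq\kappa}\epsilon .$$

*(B) If $\epsilon\le\epsilon_0$, $q\ge\epsilon^{-2}$, $n\ge C\log q$ and $\kappa\ge\kappa_0$, then*
$$\mathsf C(n,q,\kappa,\epsilon)\ge \frac{c}{\log^4q}\,\frac q\epsilon\min\Big\{n,\frac1{\epsilon^2}\Big\}.$$
*This holds even when $\Theta$ is a polytope, the agents have equal weights and i.i.d. data, each $W_i$ is $C^\infty$, and each $U_i(\cdot;\tau)$ is a strongly convex quadratic bounded by $\kappa_0$.*

The algorithm also applies when agents only see a stream of examples.

**Corollary 1 (Online learning).** *Suppose that agent $i$, instead of knowing $u_{i,\tau}$, can draw independent affine functions $u_Z:K\to[0,\kappa]$ with mean $u_{i,\tau}$. Then (3) can be achieved in $\tilde O(\kappa q/\epsilon^3)$ expected rounds. In each round, one agent drawn from $\mu$ uses one example and sends $C\ell^{13}$ bits in expectation.*

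The lower bound separates the two aggregation spaces.

**Corollary 2 (Parameters versus surrogates).** *Let $\epsilon\le\epsilon_0$ and $C\log q\le n\le\epsilon^{-2}\le q$. There is a family of problems satisfying A1–A3, with finite $\Theta$ and $\log|\Theta|\le C\epsilon^{-1}\log q$, on which surrogate aggregation achieves (3) in $\lceil2/\epsilon\rceil$ rounds. On this family, every protocol in which each agent sends one element of $\Theta$ per round needs $cq/\log^5q$ expected rounds to achieve (3).*

*(Heterogeneity).* Part (A) allows arbitrary nonnegative losses, while part (B) uses i.i.d. agents with bounded surrogates. When accuracy is measured against the initial loss, heterogeneity therefore costs only logarithmic factors in the worst case.

*(Parameterization).* Part (A) depends on the surrogate family only through its dimension and range. It is unchanged by any reparameterization of $\Theta$.

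*(Communication model).* The proof of (B) also applies to the usual blackboard model, where the transcript designates the next speaker. When all $U_i$ are bounded by $\kappa_0$, Corollary 1 and plain surrogate aggregation show that (2) is tight in that model too.

**Limitations and open problems.**

- The results concern communication. The codebooks of Proposition 1 come from covering arguments, and we do not know how to encode in polynomial time.
- `ClockMM` uses $\tilde O(q/\epsilon^3)$ slots. The trade-off between slots and bits is open.
- We do not determine the complexity for $q<\epsilon^{-2}$, and we have not optimized constants or logarithmic exponents.

## 6 Conclusion

Linearity and nonnegativity of the surrogates suffice to make federated MM communication-efficient. In high dimension, each of the $1/\epsilon$ steps costs about as many bits as $\min\{n,\epsilon^{-2}\}$ surrogates, and in the worst case this cost cannot be amortized across steps. An efficient version of Proposition 1 would turn this characterization into a practical method.

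## Appendix A. Proof of Theorem 1(A)

Set
$$\epsilon'=\frac{\epsilon}{12},\qquad\eta=\frac{\epsilon'}v,\qquad H=\frac{q\log(\kappa/\epsilon')}{\eta\epsilon'},\qquad t_{\max}=\lceil2/\epsilon\rceil .$$
We call one execution of lines 2–4 a *race*.

### A.1 One MM step

**Proposition 2.** *Conditionally on $\theta_t$,*
$$(1-\epsilon')\,\mathbb E\,U(\theta_{t+1};\theta_t)\le\inf U(\cdot;\theta_t)+2\epsilon',\tag{4}$$
*and the expected number of compressed messages in step $t$ is $H\,\mathbb E\,U(\theta_{t+1};\theta_t)$.*

*Proof.* Let $u=\sum_i\mu_iu_i$, let $x^*$ minimize $u$ on $K$, and put $\lambda=\epsilon'/\kappa$. The centroid $x^\lambda$ of $K^\lambda=(1-\lambda)x^*+\lambda K$ satisfies $u(x^\lambda)\le u(x^*)+\epsilon'$. Define
$$\Psi(s)=\log\Big(\frac1{\operatorname{vol}K^\lambda}\int_Ke^{-\langle s,y-x^\lambda\rangle}dy\Big).$$
Then $\Psi(0)=m\log(1/\lambda)$. Restricting the integral to $K^\lambda$ and applying Jensen's inequality gives $\Psi\ge0$. With $x$ and $\Lambda$ associated with $\nu_s$,
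$$\Psi(s+\eta\hat a)-\Psi(s)=-\eta\langle\hat a,x-x^\lambda\rangle+\Lambda(-\eta\hat a).$$

Condition on the start of a race, and let $\bar w$ be its expected duration. Agent $i$ wins before the horizon with probability $\mu_iu_i(x)\bar w$. If $u_i(x)=0$, then $u_i\equiv0$ because $x$ is interior. By Proposition 1, the expected increment of $\Psi$ is therefore at most
$$\bar w\big[-\eta(u(x)-u(x^\lambda))+v\eta^2u(x)\big].$$

The number of rings is dominated by a Poisson variable of mean $\kappa H$, and the durations sum to $H$. Summing over races and using $\Psi\ge0$ gives
$$(1-\epsilon')\,\mathbb E\sum w\,u(x)\le Hu(x^\lambda)+\frac{m\log(1/\lambda)}{\eta}\le H\big(u(x^*)+2\epsilon'\big).$$
Finally, $\mathbb E\sum w\,u(x)$ is the expected number of rings. By line 5, it equals $H\,\mathbb E\,U(\theta_{t+1};\theta_t)$. ∎

### A.2 From steps to the gap

Let $a_t=\mathbb EW(\theta_t)$ and $b_t=\mathbb EU(\theta_{t+1};\theta_t)$, so that $a_{t+1}\le b_t$. Inequality (4) gives
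$$(1-\epsilon')(b_t+2)\le a_t+2-\mathbb E\Gamma(\theta_t).$$
Since $a_0\le1$ and $t_{\max}\epsilon'\le1/4$, induction yields $b_t+2\le3(1-\epsilon')^{-t_{\max}}\le4$. Hence $a_t,b_t\le2$, and
$$\mathbb E\Gamma(\theta_t)\le a_t-a_{t+1}+4\epsilon'.$$
Averaging over $t$ gives $\mathbb E\Gamma(\hat\theta)\le1/t_{\max}+4\epsilon'\le\epsilon$. This proves (3).

### A.3 Counting bits

To simulate a race, divide time into consecutive intervals of lengths $2^j/\kappa$, $j\ge0$, with one slot per interval. Agent $i$ draws the number of points in the interval of a Poisson process of rate $\mu_iu_i(x)$, and announces it if it is positive. Stop at the first non-silent slot, or when the horizon is covered. The seed then places the announced points independently and uniformly in their interval. The earliest point has exactly the law of the first ring, including its owner.

This takes $O(\log(\kappa H))$ slots. With $\rho=u(x)/\kappa\le1$, the expected number of announced points is at most
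$$\sum_{j\ge0}\rho2^je^{-\rho(2^j-1)}\le C.$$
Including headers, a race costs $C(\ell^{13}+\log(nq\kappa/\epsilon))$ bits in conditional expectation. There are at most $t_{\max}(2H+1)$ races in expectation. The total cost is thus at most $Cq\epsilon^{-3}\log^{15}(nq\kappa/\epsilon)$.

### A.4 Few agents, and proof of Corollary 1

The affine functions bounded by $\kappa$ on $K$ have an $\epsilon'/(2n)$-net, in the supremum norm, of size at most $(6n\kappa/\epsilon')^{q+1}$. At each step, let every agent send a net point approximating $\mu_iu_i$. The server minimizes their sum over $\Phi(\Theta)$ to within $\epsilon'$. Then (4) holds, so A.2 applies. The cost is $Cnq\epsilon^{-1}\log(n\kappa/\epsilon)$, which completes the proof of (A).

For Corollary 1, let the seed generate a Poisson process of rate $\kappa$, and draw an agent from $\mu$ at each of its points. That agent draws $u_Z$ and rings with probability $u_Z(x)/\kappa$, signalling its decision with one bit. If it rings, it sends $Q_s(\nabla u_Z/u_Z(x))$. Rings occur at rate $u(x)$, and the drift of $s$ is $\eta\nabla u$. The proof of Proposition 2 therefore applies unchanged. The expected number of rounds is $\kappa Ht_{\max}$. ∎

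## Appendix B. Proof of Proposition 1

### B.1 Tools and notations

We use four known results.

**(F1)** Let $X$ be a centered log-concave vector in dimension at most $q$, and let $G$ be a centered Gaussian vector with the same covariance. For every finite, nonnegative, convex, positively homogeneous function $\rho$,
$$c\ell^{-1}\mathbb E\rho(G)\le\mathbb E\rho(X)\le C\ell\,\mathbb E\rho(G).$$
This is Theorem 1.5 and Corollary 1.6 of Bizeul and Klartag (2025). The upper comparison is due to Eldan and Lehec (2014).

**(F2)** A log-concave density $f$ on $\mathbb R^j$ with covariance $\Sigma$ satisfies $\sup f\le C^j(\det\Sigma)^{-1/2}$ (Klartag and Lehec, 2025).

**(F3)** Origin-symmetric convex bodies $A,B$ in dimension at most $q$ satisfy $\log N(A,B)\le C\ell^2\log N(B^\circ,c\ell^{-1}A^\circ)$ (Milman, 2007, Corollary 1.2).

**(F4)** There is $c_0>0$ such that every real log-concave variable $\xi$ with $\mathbb E|\xi|\le c_0$ satisfies $\mathbb Ee^{|\xi|}\le e$ (Borell's lemma).

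After an affine change of variables, $X\sim\nu$ is centered with identity covariance. For $a\in P$, the variable $\langle a,X\rangle$ is centered and at least $-1$, so $\mathbb E|\langle a,X\rangle|\le2$. By (F4),
$$\Lambda(\pm c_0a/2)\le1\quad\text{and}\quad|a|\le C\qquad(a\in P).\tag{5}$$
The inequality $e^{t\xi}\le1+t\xi+t^2(e^\xi+e^{-\xi}-2)$, valid for $|t|\le1$, gives
$$\Lambda(\pm b)\le1\ \Longrightarrow\ \Lambda(tb)\le4t^2\qquad(|t|\le1).\tag{6}$$

For $p\ge1$, let $B_p=\{\Lambda^*\le p\}$, where $\Lambda^*$ is the Legendre transform. This is a convex body containing $0$. Each $z\in B_p$ is the barycenter of an exponential tilt $\nu_z$ of $\nu$, which is log-concave and satisfies $\mathrm{KL}(\nu_z\|\nu)=\Lambda^*(z)\le p$. Moreover,
$$h_{B_p}(b)\le p\ \Longrightarrow\ \Lambda(b)\le p.\tag{7}$$
Indeed, $\langle b,z\rangle-\Lambda^*(z)\le p$ on $B_p$. If $p<\Lambda^*(z)<\infty$, then $pz/\Lambda^*(z)\in B_p$, so $\langle b,z\rangle-\Lambda^*(z)\le0$.

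### B.2 Covering the barycenters

**Lemma 1.** *Let $\|\cdot\|$ be a norm with unit ball $\mathcal B$. Suppose that $\mathbb E\|X\|\le1$ and $B_p\subset\mathcal B$. Then, for $0<\delta\le1$,*
$$\log N(B_p,\delta\mathcal B)\le C\ell^4p/\delta^2 .$$

*Proof.* Fix $z\in B_p$. Let $Y\sim\nu_z$ have covariance $\Sigma$, and let $G'\sim\mathcal N(0,\Sigma)$.

*Step 1: $\Sigma$ has few large eigenvalues.* Let $E$ be the span of the eigenvectors with eigenvalue above a constant $\lambda_0$, and let $j=\dim E$. Let $f,f'$ be the marginals of $\nu,\nu_z$ on $E$, and write $\mathrm{Ent}$ for differential entropy. Gibbs' inequality, applied to $f'$ and $\sqrt f/\int\sqrt f$, gives
$$p\ge\mathrm{KL}(f'\|f)\ge\mathrm{Ent}(f')-2\log\int\sqrt f .$$
Integrating $\sqrt{f(y)f(y_0)}\le f((y+y_0)/2)$ gives $\int\sqrt f\le2^j(\sup f)^{-1/2}$. Since $f$ is isotropic, $\sup f\ge e^{-\mathrm{Ent}(f)}\ge(2\pi e)^{-j/2}$. By (F2), $\mathrm{Ent}(f')\ge\frac j2\log\lambda_0-Cj$. Thus $p\ge j(\frac12\log\lambda_0-C)$, and a large enough $\lambda_0$ ensures $j\le p$.

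*Step 2: $\mathbb E\|G'\|\le C\ell$.* Write $G'=G_1+G_2$, with independent components in $E$ and $E^\perp$. The covariance of $G_2$ is at most $\lambda_0I$, so (F1) for $X$ gives $\mathbb E\|G_2\|\le C\ell$.

Take a $1/2$-net of the unit sphere of $(E,\|\cdot\|)$, of size at most $5^j$, and a norming functional for each of its points. Let $\rho(y)$ be the maximum of $|\langle t,y\rangle|$ over these functionals $t$. Then $\rho\le\|\cdot\|$ everywhere and $\|\cdot\|\le2\rho$ on $E$. By (7), $\Lambda(\pm pt)\le p$ for each $t$. The Donsker–Varadhan inequality yields
$$p\,\mathbb E\rho(Y)\le p+\log\mathbb Ee^{p\rho(X)}\le2p+\log(2\cdot5^j)\le5p.$$
Jensen's inequality and (F1) for $Y-z$ now give
$$\mathbb E\|G_1\|\le2\mathbb E\rho(G')\le C\ell\,\mathbb E\rho(Y-z)\le C\ell .$$

*Step 3: packing.* Let $\bar Y$ be the average of $r$ independent copies of $Y$. The vector $\sqrt r(\bar Y-z)$ is log-concave with covariance $\Sigma$. By (F1) and Step 2, $\mathbb E\|\bar Y-z\|\le C\ell^2/\sqrt r$.

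For $r=\lceil C\ell^4/\delta^2\rceil$, the event $\|\bar Y-z\|\le\delta/2$ thus has probability at least $1/2$ under $\nu_z^{\otimes r}$. Since $\mathrm{KL}(\nu_z^{\otimes r}\|\nu^{\otimes r})\le rp$, it has probability at least $e^{-2rp}/4$ under $\nu^{\otimes r}$. These events are disjoint for points $z$ more than $\delta$ apart. Hence $B_p$ contains at most $4e^{2rp}$ such points. ∎

### B.3 Covering the surrogates

**Lemma 2.** *Let $1\le k\le16m$ and $0<\eta\le1$. There is a set $\mathcal N\subset P$ with $\log|\mathcal N|\le C\ell^{12}k$ such that every $a\in P$ has some $a'\in\mathcal N$ with*
$$\Lambda(\pm\eta k(a-a'))\le4\eta^2k.$$

*Proof.* Put $\gamma=\max\{\eta,k^{-1/2}\}$, $p=\gamma^2k$ and $D=B_p-B_p$. We measure diameters in the norm $h_D$. By (5) and Fenchel's inequality, $P$ has diameter at most $Cp$.

By definition of $P$, we have $h_P(-X)\le1$. Applying (F1) twice and using the symmetry of the Gaussian gives $\mathbb Eh_{P-P}(X)\le w:=C\ell^2$.

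For $A\ge w$, let $S_A=(P-P)\cap AD^\circ$. The norm $h_{S_A}/A$ satisfies the hypotheses of Lemma 1. For any symmetric convex body $\mathcal B$ we have $N(D,2\delta\mathcal B)\le N(B_p,\delta\mathcal B)^2$. Hence (F3) gives, for $0<\delta\le1$,
$$\log N\big(S_A,\tfrac12\delta AD^\circ\big)\le C\ell^2\log N\big(D,c\delta\ell^{-1}AS_A^\circ\big)\le C\ell^8p/\delta^2 .$$

A subset of $P$ of diameter at most $A$ lies in a translate of $S_A$. It therefore splits into at most $\exp(C\ell^8p/\delta^2)$ parts of diameter at most $\delta A$. Apply this $O(\log 2p)=O(\ell)$ times with $\delta=1/2$, to reach diameter $w$, and then once with $\delta=\gamma/w$. This partitions $P$ into at most $\exp(C\ell^{12}k)$ cells of diameter at most $\gamma$.

Let $\mathcal N$ contain one point of each cell. If $a,a'$ share a cell, (7) gives $\Lambda(\pm\gamma k(a-a'))\le p$. If $\gamma=\eta$, we are done. Otherwise $p=1$, and we apply (6) with $t=\eta/\gamma$. ∎

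### B.4 The operator

Let $J=\lceil\log_2m\rceil$ and $k_j=2^{j+3}$. Given $a\in P$, define approximations as follows.

- Set $a_{-1}=0$.
- For $0\le j<J$, let $a_j$ be given by Lemma 2 with $k=k_j$.
- Let $a_J$ be the unbiased coordinatewise rounding of $a$ to the grid of mesh $c_0/(16m^{3/2})$.

By (5), $a_J$ ranges over at most $e^{Cm\ell}$ points. Also $k_J|a-a_J|\le c_0$. For $\eta\le c_0/8$, Lemma 2, (F4), (5) and (6) give
$$\Lambda(\pm\eta k_j(a-a_j))\le C\eta^2k_j\qquad(-1\le j\le J).$$

Independently of the rounding, choose a level $j\in\{0,\dots,J\}$ with probability $2^{-j-1}$, and set $Q(a)=2^{j+1}(a_j-a_{j-1})$. With the remaining probability, set $Q(a)=0$. Telescoping gives $\mathbb EQ(a)=\mathbb Ea_J=a$. Level $j$ takes $C\ell^{12}2^j$ bits, so the expected length is at most $C\ell^{13}$.

At level $j$, the vector $-\eta Q(a)$ is the midpoint of $\eta k_{j-1}(a-a_j)$ and $-\eta k_{j-1}(a-a_{j-1})$. Convexity and $\Lambda(0)=0$ give $\Lambda(-\eta Q(a))\le C\eta^2k_j$. Averaging over $j$ yields $\mathbb E\Lambda(-\eta Q(a))\le C\ell\eta^2$. It remains to take $v=C\ell\ge8/c_0$. ∎

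## Appendix C. Proof of Theorem 1(B)

We hide a leaf in a tree, construct an MM problem whose approximate fixed points reveal the leaf, and bound the cost of finding it.

### C.1 A hidden leaf

Take $\mu_i=1/n$, $\beta=2^{13}\epsilon$ and $\alpha=2^{20}\beta$. Choose the integer $L$ so that $M:=\beta2^L\in[2^{19},2^{20})$. With $C_1$ a large constant, set
$$\gamma=2L\alpha,\qquad T=\Big\lfloor\frac1{16\gamma}\Big\rfloor,\qquad k=\Big\lfloor\frac q{10L}\Big\rfloor,\qquad\delta=\max\Big\{16\gamma,\,C_1\sqrt{\frac{\log q}n}\Big\}.$$
For small $\epsilon_0$, the hypotheses ensure $T\ge1$, $k\ge2$, $18\le L\le C\log q$ and $\delta\le1$.

Agent $i$ holds signs $y_{itj},z_{itjl}\in\{\pm1\}$, for $t\in[T]$ and $j,l\in[k]$. Given a word $v^*=(j_1,l_1,\dots,j_T,l_T)$, let $\mathbb P_{v^*}$ make all signs independent and uniform, except that
$$\mathbb Ey_{itj_t}=-\delta,\qquad z_{itj_tl_t}=1 .$$
Call the data *good* if the following two conditions hold:

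- each average $\frac1n\sum_iy_{itj}$ is within $\delta/4$ of its mean;
- for each $t$ and $(j,l)\ne(j_t,l_t)$, at least $n/4$ agents have $z_{itjl}=-1$.

By Hoeffding's inequality and a union bound, the data are good with probability at least $0.99$.

Consider the tree of words over $[k]$ of length at most $2T$. If $w$ has length $2t-1$ and last letter $j$, put $y_i(w)=y_{itj}$ and $b(w)=2$. If $w$ has even length, put $y_i(w)=0$ and $b(w)=-6$. Let $r_i(w)=1$ if, for some $t$, the $t$-th pair $(j,l)$ of $w$ is complete and $z_{itjl}=-1$. Otherwise let $r_i(w)=0$. Define
$$F_i(w)=\frac12+\frac{4\gamma}\delta y_i(w)+\gamma\sum_{u}\big(b(u)+32r_i(u)\big)\in[0,5],$$
where $u$ runs over the nonempty prefixes of $w$. Let $F=\frac1n\sum_iF_i$.

For good data, the increment of $F/\gamma$ from the parent of $w$ to $w$ satisfies the following bounds.

| Word $w$ | Odd length | Even length |
|---|---|---|
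| Prefix of $v^*$ | $\le-3+2$ | $\le5-6$ |
| Contains a wrong complete pair | $\ge-5+2+8$ | $\ge-1-6+8$ |
| Correct pairs, then one wrong letter | $\ge-1+2$ | does not occur |

So $F$ decreases by at least $\gamma$ along every edge directed toward $v^*$. Subdivide each edge into $2L$ edges and interpolate each $F_i$ linearly. Let $V$ be the resulting tree and $\mathsf d$ its graph distance. For good data,
$$F(v)\ge F(v')+\alpha\quad\text{whenever }v'\ne v\text{ lies on the path from }v\text{ to }v^*.\tag{8}$$

### C.2 The MM problem

Put $R(v,h)=\beta2^{\min\{\mathsf d(v,h),L\}}$ for $v,h\in V$.

**Lemma 3.** *There is a public map $\varphi:V\to\mathbb R^{q-1}$ with the following property. For each $h\in V$, agent $i$ can compute a vector $s_{i,h}$ such that*
$$\langle s_{i,h},\varphi(v)\rangle=F_i(v)+R_i(v,h),\qquad R(v,h)\le R_i(v,h)\le4R(v,h)\qquad(v\in V).$$

*Proof.* For a vertex $v$ other than the root, let $\mathsf w(v)$ be the word such that $v$ lies on the edge entering $\mathsf w(v)$, the parent excluded. Color $v$ by its position on that edge, the last letter of $\mathsf w(v)$, and the parity of the length of $\mathsf w(v)$. Give the root its own color and let $\mathsf w(\text{root})$ be the empty word. There are $4kL+1\le q/2$ colors.

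Choose unit vectors $\mathbf e_w$, one for each word, with pairwise inner products at most $1/8$ in absolute value. A random choice works in dimension $CT\log k\le q/2-1$. Let $\varphi(v)$ consist of the indicator vector of the color of $v$, followed by
$$\mathbf e_{\mathsf w(v)}+\mathbf e_{\operatorname{parent}(\mathsf w(v))},$$
where the second term is omitted at the root.

Given $h$, choose a word $w$ with $\mathsf d(w,h)\le L$. Let $S$ be the set of $v$ such that $\mathsf w(v)$ is $w$ or a child of $w$. The vertices of $S$ have distinct colors, and $R(v,h)=M$ outside $S$. The inner product $\sigma(v)$ of $\mathbf e_w$ with the second block of $\varphi(v)$ lies in $[7/8,9/8]$ on $S$, and in $[-1/4,1/4]$ outside $S$.

Take $-2M\mathbf e_w$ as the second block of $s_{i,h}$. Give the color of each $v\in S$ the coefficient $F_i(v)+R(v,h)+2M\sigma(v)$, and give all other colors the coefficient $2M$. Then $R_i=R$ on $S$. Outside $S$, the linear function lies in $[\frac54M,\frac{15}4M+5]$, so $R_i\in[M,4M]$. ∎

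Let $\Theta=\operatorname{conv}\varphi(V)$, $\theta_0=\varphi(\text{root})$ and $\Phi(\theta)=(\theta,|\theta|^2)$. For a small public $\zeta>0$, define
$$W_i(\theta)=\zeta|\theta|^2-\zeta\log\frac1{|V|}\sum_{h\in V}e^{-\langle s_{i,h},\theta\rangle/\zeta}.$$
With $p_{i,\tau}(h)\propto e^{-\langle s_{i,h},\tau\rangle/\zeta}$, use the Jensen surrogate
$$U_i(\theta;\tau)=\zeta|\theta|^2+\sum_hp_{i,\tau}(h)\langle s_{i,h},\theta\rangle+\zeta\,\mathrm{KL}(p_{i,\tau}\|\mathrm{Unif}).$$
As $\zeta\to0$, we have $0\le W_i\le U_i\le4M+5+o(1)$ and $W_i(\theta_0)\le\frac12+4\beta+o(1)$. Thus, for small $\zeta$ and all values of the signs, A1–A3 hold with $\kappa_0=2^{23}$.

### C.3 Approximate fixed points reveal the leaf

**Lemma 4.** *For small enough $\zeta$, there is a public map that returns $v^*$ from $\theta$ whenever the data are good, $\Gamma(\theta)\le10\epsilon$ and $W(\theta)\le20$.*

*Proof.* Write $\theta=\sum_vx_v\varphi(v)$ for a probability vector $x$. For any function $A$ on $V$, put $A(x)=\sum_vx_vA(v)$. Let $h_0$ minimize $R(x,\cdot)$, with minimum $R_0\ge\beta$. We show that $\mathsf d(h_0,v^*)<18$, so that $v^*$ is the word nearest to $h_0$.

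*Step 1: removing the smoothing.* Let $\lambda_i$ be $p_{i,\theta}$ conditioned on $R_i(x,h)\le\min R_i(x,\cdot)+\beta$. The discarded mass is at most $|V|e^{-\beta/\zeta}$. On the support of $\lambda_i$,
$$R(x,h)\le R_i(x,h)\le5R_0.$$
Define
$$\bar R(v)=\frac1n\sum_{i,h}\lambda_i(h)R_i(v,h),\qquad G=F+\bar R,\qquad e(v)=G(v)-\min G.$$
For small $\zeta$, uniformly in the data and in $\theta$, both $|U(\varphi(v);\theta)-G(v)|$ and $|W(\theta)-G(x)|$ are at most $\epsilon/2$. Hence $e(x)\le11\epsilon$ and $\min G\le21$.

*Step 2: a median.* Choose $o\in V$ so that each component of $V\setminus\{o\}$ has mass at most $1/2$ under $\frac1n\sum_i\lambda_i$. Then $R(v,o)\le2\bar R(v)$ for all $v$, and so $R(x,o)\le10R_0$.

Let $E=\{v:e(v)\ge\bar R(v)/2\}$. Then
$$\sum_{v\in E}x_vR(v,o)\le44\epsilon .$$
For $v\notin E$, the inequality $e(v)\ge\bar R(v)-21$ gives $\bar R(v)<42$. Hence $R(v,o)<84$, and $\mathsf d(v,o)\le L-12$.

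*Step 3: an impossible configuration.* There are no vertices $h,h'$ such that $R(x,h)\le10R_0$, $\mathsf d(h',o)=6$, and
$$\mathsf d(v,h')+6\le\max\{\mathsf d(v,o),\mathsf d(v,h)\}\quad\text{for all }v\notin E.\tag{9}$$
Indeed, the left side of (9) is at most $L$. So (9) would give $R(v,h')\le2^{-6}(R(v,o)+R(v,h))$ outside $E$, while $R(v,h')\le2^6R(v,o)$ on $E$. Therefore
$$R_0\le R(x,h')\le\tfrac{20}{64}R_0+64\cdot44\,\epsilon.$$
This means $R_0\le2^{12}\epsilon<\beta$, a contradiction.

*Step 4: conclusion.* Every $h$ with $R(x,h)\le10R_0$ satisfies $\mathsf d(h,o)<12$. Otherwise, the vertex $h'$ six steps from $o$ toward $h$ would satisfy (9). This applies to $h_0$ and to the supports of all the $\lambda_i$.

Suppose that $\mathsf d(o,v^*)\ge6$, and let $h'$ be six steps from $o$ toward $v^*$. Then $\bar R(h')\le4\beta2^{18}=\alpha$. If the path from $v$ to $o$ avoids $h'$, then the path from $v$ to $v^*$ contains $h'$, and (8) gives
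$$e(v)\ge G(v)-G(h')\ge\bar R(v).$$
Such a $v$ belongs to $E$. So (9) holds with $h=o$, which is impossible. Hence $\mathsf d(o,v^*)<6$ and $\mathsf d(h_0,v^*)<18$. ∎

### C.4 The cost of finding the leaf

Consider an $\epsilon$-accurate protocol of worst-case expected cost $\mathsf B$. Let $\Pi$ denote its transcript together with the seed. By Markov's inequality and Lemma 4, $\Pi$ identifies $v^*$ with probability at least $0.79$ under each $\mathbb P_{v^*}$.

Draw $v^*$, $t\in[T]$, $j\ne j_t$ and $l\in[k]$ uniformly. Let $v'$ be $v^*$ with its $t$-th pair replaced by $(j,l)$. Let $\mathbb Q$ be the law of the data in which both pairs are planted:
$$\frac{d\mathbb Q}{d\mathbb P_{v^*}}=\prod_i(1-\delta y_{itj})(1+z_{itjl}).$$

Let $\mathsf H^2$ be the squared Hellinger distance between the induced laws of $\Pi$, normalized to lie in $[0,1]$. Under $\mathbb P_{v^*}$ and $\mathbb P_{v'}$ these laws are at total variation distance at least $0.58$, so $\mathsf H^2(\mathbb P_{v^*},\mathbb P_{v'})\ge1/8$. The pair $(v^*,v')$ is exchangeable, and $\mathbb Q$ is symmetric in it. The triangle inequality gives
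$$\mathbb E\,\mathsf H^2(\mathbb P_{v^*},\mathbb Q)\ge1/32.\tag{10}$$

Now fix $v^*,t,j,l$ and work under $\mathbb P_{v^*}$. Given the seed, the probability of a transcript is a product with one factor per agent. The agents' data therefore remain independent conditionally on $\Pi$. It follows that the likelihood ratio of $\Pi$ is $\prod_i(1+\xi_i)$, where
$$\xi_i=\mathbb E\big[-\delta y_{itj}+z_{itjl}-\delta y_{itj}z_{itjl}\,\big|\,\Pi\big].$$
The $\xi_i$ are centered. They are uncorrelated because the agents' data are independent both conditionally and unconditionally.

With $S_1=\sum_i\xi_i$ and $S_2=\sum_i\xi_i^2$, we have
$$\prod_i(1+\xi_i)^{1/2}\ge1+\tfrac12S_1-\tfrac14S_1^2-5S_2 .$$
If $S_2\le1/4$, this follows from $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. If $S_2>1/4$, the right side is negative. Taking expectations gives
$$\mathsf H^2(\mathbb P_{v^*},\mathbb Q)\le6\sum_i\mathbb E\xi_i^2 .\tag{11}$$

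For any family $(\sigma_r)$ of independent uniform signs determined by the data, Pinsker's inequality and the chain rule give
$$\sum_r\mathbb E\big(\mathbb E[\sigma_r\mid\Pi]\big)^2\le2\sum_rI(\sigma_r;\Pi)\le2I((\sigma_r)_r;\Pi)\le2\mathsf B.$$
The last step holds because the seed is independent of the data and the encoding is prefix-free.

Apply this to each of the families $(y_{itj})$, $(z_{itjl})$ and $(y_{itj}z_{itjl})$, over all indices with $j\ne j_t$. Averaging (11) and using (10), we obtain
$$\frac1{32}\le36\,\mathsf B\Big(\frac{\delta^2}{T(k-1)}+\frac2{Tk(k-1)}\Big).$$
Thus $\mathsf B\ge cTk\min\{\delta^{-2},k\}$. Since $q\ge\epsilon^{-2}$,
$$T\ge\frac c{\epsilon\log q},\qquad k\ge\frac{cq}{\log q},\qquad\min\{\delta^{-2},k\}\ge\frac{c\min\{n,\epsilon^{-2}\}}{\log^2q}.$$
This proves (B). ∎

### C.5 Proof of Corollary 2

Restrict the parameter set to $\varphi(V)$, so that $\log|\Theta|\le C\epsilon^{-1}\log q$. Lemma 4 compares $\theta$ only with points of $\varphi(V)$, so it remains valid, and so does the lower bound $cnq/(\epsilon\log^4q)$. A round of parameter messages can be encoded with $n\lceil\log_2|\Theta|\rceil$ bits. Dividing gives the bound on the number of rounds. The claim for surrogate aggregation follows from A.4. ∎
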